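\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DReS}{\textsf{DReS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat f}
\newcommand{\Lstd}{\mathcal{L}_{\mathrm{std}}}
\newcommand{\Laux}{\mathcal{L}_{\mathrm{aux}}}
\newcommand{\Ltot}{\mathcal{L}_{\mathrm{total}}}
\newcommand{\Lmin}{\mathcal{L}_{\min}}

\title{Coded Isometry: Exact Generalization Rates for\\ Dual Reconstruction Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Reconstruction Smoothing (\DReS) evaluates a model on spline mixtures of a mini-batch and decodes the results into predictions. Its existing theory concerns the reconstruction of a fixed smooth function. We determine the test error of the trained model. Consider $n$ samples from a regular density on $\R^d$, a fixed batch size $B$, $N$ coded samples per batch, and an overparameterized model that takes arbitrary bounded values on $K$ grid cells. For every smooth nonconstant regression function, every minimizer of the \DReS{} objective has squared test error of exact order
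\[
N^{-6}+N^d/n+K/n^B .
\]
Thus capacity is measured against the number of batches, $n^B$, rather than the number of samples. With no norm penalty, injected noise or early stopping, all minimizers attain the minimax rate for H\"older smoothness up to three, although they fit the noisy labels. Both the order three and the threshold $n^B$ are sharp. The upper bounds extend to the logistic loss, to networks with polynomially large Lipschitz constants, and to a modified code that attains any prescribed order. The proofs rest on a label-free isometry between the empirical coded norm and the population norm, valid in dimension up to nearly $n^B$.
\end{abstract}

\section{Introduction}

A model with far more parameters than training samples can fit those samples in many ways. Some minimizers of the empirical risk predict well, and others are useless~\cite{mucke,kohler,lin}. A regularizer removes this ambiguity if \emph{every} minimizer of the regularized objective predicts well. Norm constraints achieve this by restricting the model on the whole input space~\cite{yang}. Gradient penalties at the training inputs~\cite{drucker} and Mixup~\cite{mixup} inspect the model only on a thin set, and a large model can behave badly elsewhere.

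Moradi, Jahani-Nezhad, Akbarinodehi and Maddah-Ali~\cite{dres} proposed a regularizer based on coded computing. Their method, \DReS{}, passes a cubic spline through the $B$ inputs of a batch and evaluates the model at $N$ other points of that curve. A second spline converts the outputs into predictions for the original inputs. The task loss of these predictions is then combined with the usual training loss. The authors report improved generalization and attribute it to higher-order smoothness.

Their analysis fixes one smooth function and one batch. As $N$ grows, it bounds the squared reconstruction error along the curve between multiples of $N^{-8}$ and $N^{-4}$. This leaves open whether training produces a model that is accurate on new inputs, and which order of smoothness it exploits. There is reason for doubt. The objective evaluates the model at finitely many points, and each prediction is a signed combination of model values, in which large errors can cancel.

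We answer both questions in nonparametric regression. To isolate the effect of \DReS{}, we use a model with essentially no inductive bias of its own: an arbitrary bounded function of the input rounded to a grid with about $K$ cells. For $K\gg n$, ordinary training leaves almost all cells undetermined. Under the conditions of Theorem~\ref{thm:exact}, every minimizer $\fh$ of the \DReS{} objective instead satisfies
\begin{equation}\label{eq:law}
\E\|\fh-f^*\|_{L^2(P)}^2\;\asymp\;\frac1{N^6}+\frac{N^d}{n}+\frac{K}{n^B}.
\end{equation}
The first two terms are the squared bias and variance of a third-order smoother with bandwidth $1/N$. The last is the entire price of overparameterization.

\medskip\noindent{\bf Contributions.} We prove the following.
\begin{itemize}
\item \textbf{An isometry beyond the sample size.} The empirical norm of the decoded predictions is equivalent to the population norm on a function space of dimension up to nearly $n^B$. No labels are involved (Theorem~\ref{thm:iso}).
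\item \textbf{Minimax rates at every minimizer.} \DReS{} attains the rate $n^{-2s/(2s+d)}$ for smoothness $s\le3$. A Lagrange code with $rB$ model evaluations per batch attains it for $s\le r$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}).
\item \textbf{The exact order of smoothing.} All three terms of~\eqref{eq:law} are necessary. Cubic \DReS{} saturates at order three for every nonconstant smooth target, including linear ones (Theorem~\ref{thm:exact}).
\item \textbf{A sharp capacity threshold.} For $L$-Lipschitz models, all near-minimizers are consistent up to $L=n^{B/d}$ and not beyond it, up to an arbitrarily small change of exponent. Ordinary training already fails beyond $n^{1/d}$, and Mixup beyond $n^{2/(d-1)}$ (Theorem~\ref{thm:lip}).
\end{itemize}

\section{Preliminaries}

This section specifies the statistical model and the codes that we analyze.

\medskip\noindent{\bf Notations.} We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(P)$ norm. The dimension $d\ge1$ and batch size $B\ge3$ are fixed. Positive constants $c,C$ may change between occurrences. They may depend on all fixed parameters, but not on $n$ or on the quantities $h,N,K,L$ that vary with it. All statements are for sufficiently large $n$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. Estimators are assumed measurable.

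\subsection{Learning Setup}

The data $(X_u,Y_u)_{u\in[n]}$ are i.i.d. The law $P$ of $X$ has a density $p$ supported on a convex body $\mathcal X\subset\R^d$. For some $\gamma\ge0$, we assume that
\[
p(x)\asymp\varrho(x)^\gamma\quad\text{in the interior of }\mathcal X,
\qquad \varrho(x):=\operatorname{dist}(x,\R^d\setminus\mathcal X).
\]
The uniform distribution has $\gamma=0$.

The loss $\ell(v,y)$ is twice differentiable in $v\in\R$. On each bounded interval, $\partial_v^2\ell$ lies between two positive constants, uniformly in $y$. The target $f^*$ satisfies
\[
\E[\eps\mid X]=0,\qquad \E[\eps^2\mid X]\le C,\qquad\text{where }\eps:=\partial_v\ell(f^*(X),Y).
\]
This covers least squares with bounded conditional noise variance, as well as logistic regression. We assume that $f^*\in\mathcal H^s$, a fixed H\"older ball of functions $\R^d\to[-M,M]$. Its members have bounded derivatives up to order $\lceil s\rceil-1$, and those of highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$.

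\subsection{Spline and Lagrange Codes}

Fix distinct encoding points $\alpha_1,\dots,\alpha_B\in(-1,1)$ and functions $\psi_1,\dots,\psi_B$ on $[-1,1]$. For each scale $h\to0$, choose decoding points $\beta_1,\dots,\beta_N\in[-1,1]$ and weights $D_{ij}$. The coded samples and auxiliary predictions of a batch $(x_1,\dots,x_B)$ are
\[
z_j=\sum_{k\in[B]}\psi_k(\beta_j)\,x_k,\qquad A_if=\sum_{j\in[N]}D_{ij}\,f(z_j).
\]

\begin{definition}
Put $t_{ij}=(\beta_j-\alpha_i)/h$. The code has \emph{order} $r\in\{2,3,\dots\}$ if the following hold for every $i$.
\begin{enumerate}[label=(C\arabic*)]
\item Each $\psi_k$ has a Lipschitz derivative of order $r-1$. Moreover, $\sum_k\psi_k=1$, $\psi_k(\alpha_i)=\one\{k=i\}$, and $\psi_k'(\alpha_i)\ne0$ for $k\ne i$.
\item $\sum_jD_{ij}=1$, $\ \sum_j|D_{ij}|e^{c|t_{ij}|}\le C$, and $|\sum_jD_{ij}(\beta_j-\alpha_i)^q|\le Ch^r$ for $1\le q<r$.
\item The numbers $t_{ij}$ with $|t_{ij}|\le h^{-1/2}$ are at distance at least $c$ from each other and from $0$.
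\end{enumerate}
\end{definition}

The \emph{\DReS{} code} of~\cite{dres} uses
\[
\alpha_i=\cos\frac{(2i-1)\pi}{2B},\qquad \beta_j=\cos\frac{(j-1)\pi}{N},\qquad h=\frac1N.
\]
As in that paper, the two point sets must be disjoint, which holds for every odd $N$. The $\psi_k$ are the cardinal natural cubic splines for the encoding points, extended linearly beyond the extreme knots. The weights are $D_{ij}=\phi_j(\alpha_i)$, where the $\phi_j$ are the cardinal natural cubic splines for the decoding points.

The \emph{local Lagrange code} takes the $\psi_k$ to be Lagrange polynomials, as in~\cite{lcc}. Its $N=rB$ decoding points are $\alpha_i+qh$ for $i\in[B]$ and $q\in[r]$. Prediction $i$ gives weight $(-1)^{q-1}\binom rq$ to $\alpha_i+qh$ and weight zero to all other points.

\begin{lemma}\label{lem:codes}
The \DReS{} code has order $3$. The local Lagrange code has order $r$.
\end{lemma}

From now on we fix a code of order $r\ge s$.

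\section{Generalization of Dual Reconstruction Smoothing}

We first define the training problem and explain the mechanism. We then state the guarantees, whose proofs are in Appendix~\ref{app}.

\subsection{Training Objective}

Let $\Eh$ denote the average over all ordered batches $(x_k,y_k)_{k\in[B]}$ of distinct training samples and over the position $i\in[B]$. For a fixed $\mu\in(0,1]$, the objective is
\begin{gather*}
\Ltot(f)=(1-\mu)\Lstd(f)+\mu\Laux(f),\\
\Lstd(f)=\frac1n\sum_{u}\ell(f(X_u),Y_u),\qquad
\Laux(f)=\Eh\,\ell(A_if,y_i).
\end{gather*}
This is the expected mini-batch loss of~\cite{dres} when the module is applied to the whole network. We write $\Lmin=\frac1n\sum_u\min_{|v|\le M}\ell(v,Y_u)$ for the loss obtained by fitting every label separately.

Put $\delta=K^{-1/d}$ and partition $\R^d$ into half-open cubic cells of side $\delta$. The class $\mathcal T_K$ consists of \emph{all} functions $\R^d\to[-M,M]$ that are constant on cells. The number of cells meeting $\mathcal X$ is of order $K$. Any network with rounded inputs and clipped outputs belongs to such a class.

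Unless stated otherwise, we assume that for some fixed $\eta>0$,
\begin{equation}\label{eq:regime}
n^{\eta}\le h^{-d}\le n^{1-\eta},\qquad n\le K\le n^{B-\eta}.
\end{equation}
Define the variance scale and the width of a vanishing boundary layer by
\[
\nu=\frac1{nh^d}+\frac K{n^B},\qquad \tau=h\log^4n+\nu^{1/(\gamma+1/2)} .
\]
Let $\mathcal Q$ be the set of cells contained in $\{\varrho\ge\tau\}$, let $U$ be their union, and let $\mathcal G$ be the linear span of their indicators.

\subsection{Smoothing via Batch Resampling}

Fix the input $x_i$, and call the other members of the batch its \emph{companions}. The coded samples that matter for prediction $i$ lie at distance about $h$ from $x_i$. As the companions vary, they form a cloud of about $n^{B-1}$ points. One training sample therefore imposes many weak constraints, spread over the cells of its cloud.

The clouds overlap when $nh^d\gg1$, and together they reach the individual cells when $n^B\gg K$. It remains to exclude cancellation by the signed decoder weights. We show that cancellation, although possible for one choice of companions, cannot persist as the companions vary.

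\subsection{Theoretical Guarantees}

\begin{theorem}[Coded isometry]\label{thm:iso}
Outside an event of negligible probability, which depends only on the inputs,
\[
c\|g\|^2\le\Eh\,(A_ig)^2\le C\|g\|^2\qquad\text{for all }g\in\mathcal G .
\]
\end{theorem}

The usual empirical form $\frac1n\sum_ug(X_u)^2$ has rank at most $n$, so it cannot have this property when $K\gg n$. The isometry turns a small training objective into a small test error. To state this, put
\[
\rho=h^{2s}+\frac1{nh^d}+\frac K{n^B}+K^{-2/d}+\frac nK,\qquad
\rho_\partial=(h\log^4n)^{\gamma+1}.
\]
The last two terms of $\rho$ arise from rounding, and $\rho_\partial$ arises from the boundary.

\begin{theorem}[Every minimizer generalizes]\label{thm:upper}
Let $\fh\in\mathcal T_K$ be any estimator, and let $\Delta=\Ltot(\fh)-\min_{\mathcal T_K}\Ltot$. Uniformly over $f^*\in\mathcal H^s$,
\begin{equation}\label{eq:global}
\E\|\fh-f^*\|^2+(1-\mu)\,\E\bigl[\Lstd(\fh)-\Lmin\bigr]\le C\,(\E\Delta+\rho+\rho_\partial).
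\end{equation}
If $\fh$ is an exact minimizer, then also
\begin{equation}\label{eq:interior}
\E\bigl\|(\fh-f^*)\one\{\varrho\ge5\tau\}\bigr\|^2\le C\rho .
\end{equation}
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $h\asymp n^{-1/(2s+d)}$ and $n^r\le K\le n^{B-1}$. If $\gamma>2s-1$, every minimizer over $\mathcal T_K$ satisfies
\[
\E\|\fh-f^*\|^2\le Cn^{-2s/(2s+d)} .
\]
For every $\gamma\ge0$, the same bound holds outside the boundary layer $\{\varrho<5\tau\}$.
\end{corollary}

In Gaussian regression no estimator has a better rate over $\mathcal H^s$~\cite{stone}. For \DReS{}, the corollary covers every $s\le3$ in every dimension, as soon as $B\ge4$. The local Lagrange code covers any $s\le r$ when $B\ge r+1$, with a cost per batch that does not grow with $n$. When $\mu<1$, the second term of~\eqref{eq:global} shows that these minimizers also fit the label noise, asymptotically as well as the bound $M$ allows.

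The next theorem shows that the upper bound gives the true order of the error.

\begin{theorem}[Exact error of \DReS]\label{thm:exact}
Use the \DReS{} code and the loss $\ell(v,y)=(v-y)^2/2$. Suppose that the noise is bounded, independent of $X$, and of positive variance. Fix any $f^*\in\mathcal H^4$ that is nonconstant on $\mathcal X$ and satisfies $|f^*|\le M/2$. If $\gamma>5$ and $K\ge n^3$, then every minimizer over $\mathcal T_K$ satisfies
\[
\E\|\fh-f^*\|^2\asymp\frac1{N^6}+\frac{N^d}n+\frac K{n^B}.
\]
\end{theorem}

In particular, no choice of $N$ in~\eqref{eq:regime} improves on $n^{-6/(6+d)}$, even for a linear target. Cubic interpolation is normally accurate to fourth order. Here one order is lost because the decoder is evaluated at the knots of the encoder, where the third derivative of the input curve jumps. Lemma~\ref{lem:bias} identifies the resulting bias.

\subsection{Networks and the Capacity Threshold}

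Rounding the inputs is not essential. Let $\mathcal F_L$ be the class of all $L$-Lipschitz functions $\R^d\to[-M,M]$. In the next theorem, only the condition on $h$ in~\eqref{eq:regime} is retained.

\begin{theorem}[Sharp threshold]\label{thm:lip}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $n^{1+\eta}\le L^d\le n^{B-\eta}$. Every estimator $\fh\in\mathcal F_L$, with $\Delta=\Ltot(\fh)-\inf_{\mathcal F_L}\Ltot$, satisfies
\[
\E\|\fh-f^*\|^2\le C\Bigl(\E\Delta+h^{2s}+\frac1{nh^d}+\rho_\partial+\frac n{L^d}+\Bigl(\frac{L^d}{n^B}\Bigr)^{1/(d+1)}\Bigr).
\]
The class $\mathcal F_L$ may be replaced by any subclass that approximates each member of $\mathcal F_{n^{2/d}}$ within $1/n$ on a ball containing $\mathcal X$ and all coded samples. The term $n/L^d$ is then replaced by $1/n$.
\item Let $\mathcal F$ be $\mathcal F_L$ with $L^d\ge n^{B+\eta}$, or $\mathcal T_K$ with $K\ge n^{B+\eta}$. For every $f_0\in\mathcal F$ there is an estimator $\fh\in\mathcal F$ whose expected optimization gap is negligible and for which
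\[
P\{x:\fh(x)\ne f_0(x)\}\le Cn^{-\eta}\log^2n .
\]
\end{enumerate}
\end{theorem}

For \DReS{} with $\gamma>2s-1$ and $N\asymp n^{1/(2s+d)}$, part (a) gives the minimax rate whenever $n^2\le L^d\le n^{B-6}$. ReLU networks of polynomial size meet the approximation condition if $L\ge\sqrt d\,n^{2/d}$. Indeed, $f\in\mathcal F_{n^{2/d}}$ is approximated by clipping $x\mapsto\max_y\{f(y)-n^{2/d}\|x-y\|_1\}$, where $y$ ranges over a grid of mesh $cn^{-1-2/d}$. No upper bound on width or depth is needed. Thus any polynomial bound on the Lipschitz constant is admissible once the batch size is a large enough constant.

The construction in part (b) also applies to other objectives. For ordinary training, with or without a gradient penalty at the training inputs, it gives inconsistent minimizers once $L\gg n^{1/d}$. For Mixup in dimension $d\ge2$, it does so once $L\gg n^{2/(d-1)}$.

\subsection{A Label-Free Guarantee}

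The isometry also explains the role of the discrepancy $\mathcal R(f)=\Eh\,(A_if-f(x_i))^2$ between the two branches, which is computed without labels.

\begin{corollary}\label{cor:free}
There is a random variable $\xi_0\ge0$, depending only on the inputs, with $\E\xi_0\le C(\rho+\rho_\partial)$, such that simultaneously for all $f\in\mathcal T_K$ and all $f^*\in\mathcal H^s$,
\[
\|f-f^*\|^2\le\frac Cn\sum_u\bigl(f(X_u)-f^*(X_u)\bigr)^2+C\,\mathcal R(f)+\xi_0 .
\]
\end{corollary}

Suppose that $f=w^\top F$ is a bounded linear probe of a learned representation $F$. Then $\mathcal R(f)\le|w|^2\,\Eh|A_iF-F(x_i)|^2$. A small discrepancy of the representation therefore transfers accuracy on the training inputs to the population, for all smooth downstream targets at once.

\section{Related Work}

{\bf Coded Computing.} Lagrange coded computing~\cite{lcc} recovers polynomial computations from coded evaluations. General coded computing treats smooth functions, with error bounds under straggling and adversarial workers~\cite{gcc1,gcc2}. In these works, and in the analysis of~\cite{dres}, the function is given and its smoothness is assumed. Here it is selected using the same data that generate the coded samples, and it may be discontinuous.

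\medskip\noindent{\bf Overparameterized Regression.} Interpolating networks can have both good and bad global minimizers~\cite{mucke,kohler,lin}. Specially constructed interpolators attain minimax rates~\cite{belkin,chhor}, as do networks with tuned norm constraints~\cite{yang}. Our comparison functions use the familiar device of adding narrow spikes to a smooth predictor. Guarantees covering all minimizers are known for corrected adversarial training~\cite{imaizumi} and for penalties on local oscillation~\cite{supnorm}. Those objectives inspect entire neighborhoods of the inputs, whereas \DReS{} uses finitely many forward evaluations.

\medskip\noindent{\bf Data-Centric Methods.} Chidambaram et al.~\cite{chid} study Mixup minimizers over unrestricted classes and exhibit failures caused by the geometry of the data. Training with additive input noise is classically linked to kernel smoothing~\cite{holm}. With the squared loss, its unrestricted minimizer is a local average with nonnegative weights, whose bias is generally no better than second order. Ding et al.~\cite{ding} obtain nearly optimal rates by combining random smoothing with early stopping or weight decay. In our setting the perturbations come only from the finite training set, which produces the threshold $n^B$, and the signed decoder produces the higher order.

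\medskip\noindent{\bf Techniques.} The use of matrix Chernoff bounds~\cite{tropp} to establish stability of least squares follows Cohen, Davenport and Leviatan~\cite{cdl}, who work in dimension below the sample size. We apply the bound one batch position at a time. We also use Hoeffding's second-moment formula and permutation averaging for $U$-statistics~\cite{hoef48,hoef63}, and McShane's extension formula~\cite{mcshane}. The proof of~\eqref{eq:interior} adapts the exponentially weighted energy estimates of elliptic theory.

\section{Conclusion}

\DReS{} alone makes every minimizer of a heavily overparameterized regression problem generalize. It acts as a smoother of order exactly three, and it tolerates a capacity of nearly $n^B$. Changing the code raises the order to any prescribed value.

These results are asymptotic. They require a density in the ambient space, and their constants can be large in $d$ and $B$. As in the asymptotic analysis of~\cite{dres}, $N$ grows while $B$ is fixed, whereas the experiments there use $N$ comparable to $B$. We also study the objective averaged over all batches, and do not bound the number of gradient steps needed to make its optimization gap small.

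\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Properties of the Codes}

Write $e_i(\varphi)=\varphi(\alpha_i)-\sum_jD_{ij}\varphi(\beta_j)$ and $u_{\rm enc}=\sum_k\psi_kx_k$. For a code of order $r\ge s$, the function $f^*\circ u_{\rm enc}$ has bounded H\"older norm of order $s$. Taylor expansion at $\alpha_i$ and (C2) give, for every batch in $\mathcal X^B$,
\begin{equation}\label{eq:approx}
|A_if^*-f^*(x_i)|=|e_i(f^*\circ u_{\rm enc})|\le Ch^s .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Lagrange polynomials have simple zeros, and an $r$th finite difference annihilates polynomials of degree below $r$. This gives (C1)--(C3) for the local Lagrange code. For the \DReS{} code, relabel both point sets in increasing order.

\paragraph{Part 1: The Encoder.} Only the condition $\psi_k'(\alpha_i)\ne0$ needs proof. By reflection, assume $i<k$. A cubic $q$ with $q(t)=0$ for some $t>0$ satisfies
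\[
q'(t)=-\tfrac3tq(0)-2q'(0)-\tfrac t2q''(0),\qquad
q''(t)=-\tfrac6{t^2}q(0)-\tfrac6tq'(0)-2q''(0).
\]
Hence, if $q(0),q'(0),q''(0)$ have the same weak sign and are not all zero, then $q'(t)$ and $q''(t)$ have the strictly opposite sign.

We have $\psi_k(\alpha_1)=\psi_k''(\alpha_1)=0$. If $\psi_k'(\alpha_1)\ne0$, the sign rule proves the claim for all $i<k$. Otherwise $\psi_k$ vanishes up to $\alpha_{k-1}$ and is a positive multiple of $(t-\alpha_{k-1})^3$ on the next interval. Its value and first two derivatives at $\alpha_k$ are then positive. The sign rule gives $\psi_k''(\alpha_B)\ne0$, which contradicts the natural boundary condition.

\paragraph{Part 2: The Decoder.} Let $S$ be a $C^2$ cubic spline with knots $\beta_j$, and put $m_k=S''(\beta_k)$. The standard spline equations are
\[
\lambda_km_{k-1}+2m_k+(1-\lambda_k)m_{k+1}=6S[\beta_{k-1},\beta_k,\beta_{k+1}],\qquad 1<k<N,
\]
where $\lambda_k\in(0,1)$ and the brackets denote a divided difference. The Neumann series bounds entry $(k,l)$ of the inverse matrix by $2^{-|k-l|}$. Therefore
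\begin{equation}\label{eq:moments}
|m_k|\le6\sum_l2^{-|k-l|}\bigl|S[\beta_{l-1},\beta_l,\beta_{l+1}]\bigr|+2^{2-k}|m_1|+2^{k+1-N}|m_N| .
\end{equation}
Choose $k$ with $\alpha_i\in(\beta_k,\beta_{k+1})$, and note that $\min(k,N-k)\ge cN$. On this interval $S$ differs from its linear interpolant by at most $Ch^2\max(|m_k|,|m_{k+1}|)$. All gaps between decoding points lie in $[ch^2,\pi h]$, and those within $cN$ indices of $k$ are at least $ch$.

Taking $S=\phi_j$ gives $|D_{ij}|\le C2^{-|j-k|}$ if $|j-k|\le cN$, and $|D_{ij}|\le CN^22^{-|j-k|}$ otherwise. Since $|t_{ij}|\le\pi(|j-k|+1)$, the exponential moment in (C2) is bounded.

Next let $\varphi$ be any $C^2$ cubic spline with these knots. Applying~\eqref{eq:moments} to $\varphi$ minus its natural interpolant gives
\begin{equation}\label{eq:splineexact}
|e_i(\varphi)|\le C2^{-cN}\|\varphi''\|_\infty .
\end{equation}
This includes polynomials of degree at most three, and proves the rest of (C2). Finally, distinct angles of the forms $(2i-1)\pi/(2B)$ and $(j-1)\pi/N$ differ by at least $\pi/(2BN)$. The cosine is bi-Lipschitz near each encoding angle, so (C3) follows.
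\end{proof}

\begin{lemma}[Leading bias]\label{lem:bias}
For the \DReS{} code and $f^*\in\mathcal H^4$, put $\theta(x)=(x-\E X)^\top\nabla f^*(x)$. There are numbers $\kappa_i\asymp h^3$ such that, for a batch drawn from $P^B$,
\[
\E[f^*(x_i)-A_if^*\mid x_i]=\kappa_i\,\theta(x_i)+O(h^4).
\]
If $f^*$ is nonconstant on $\mathcal X$, then $\|\theta\|>0$.
\end{lemma}

\begin{proof}
Let $\omega_{ik}$ be the jump of $\psi_k'''$ at $\alpha_i$. Then $\sum_k\omega_{ik}=0$. Integration by parts gives $\omega_{ii}=\int(\psi_i'')^2$, which is positive because $B\ge3$. By the chain rule, the third derivative of $f^*\circ u_{\rm enc}$ jumps at $\alpha_i$ by $\Theta=\nabla f^*(x_i)^\top\sum_k\omega_{ik}x_k$. With $G_0(t)=|t-\alpha_i|^3/12$, we therefore have
\[
f^*(u_{\rm enc}(t))=q(t)+\Theta\,G_0(t)+O(|t-\alpha_i|^4),
\]
where $q$ is a cubic with bounded coefficients. By (C2) and~\eqref{eq:splineexact},
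\[
f^*(x_i)-A_if^*=\Theta\,e_i(G_0)+O(h^4).
\]
Also $\E[\Theta\mid x_i]=\omega_{ii}\theta(x_i)$ and $|e_i(G_0)|\le Ch^3$. It remains to bound $e_i(G_0)$ from below.

Put $G(t)=G_0(t)-\sum_jD_{ij}|t-\beta_j|^3/12$. By~\eqref{eq:splineexact}, $e_i(G_0)=e_i(G)+O(2^{-cN})$. Every $\varphi\in C^2[-1,1]$ equals $\frac12\int_{-1}^1|\cdot-t|\varphi''(t)\,dt$ plus an affine function, and $e_i$ annihilates affine functions. Thus $e_i(\varphi)=\int G''\varphi''$, and in particular $e_i(G)=\int(G'')^2$. By (C3), on $|t-\alpha_i|\le ch$ the function $G''$ equals $|t-\alpha_i|/2$ plus an affine function. Rescaling this interval gives $\int(G'')^2\ge ch^3$.

For the last claim, if $\theta$ vanishes on $\mathcal X$, then $f^*$ is constant on every segment in $\mathcal X$ starting at $\E X$. By convexity it is constant on $\mathcal X$.
\end{proof}

\subsection{The Isometry}

Put $T=(\log n)^{3/2}$ and $J_i=\{j:|t_{ij}|\le T\}$. By (C2) and (C3), $|J_i|\le CT$ and $\sum_{j\notin J_i}|D_{ij}|$ is negligible. Conditions (C1) and (C3) give, for $k\ne i$ and distinct $j,l\in J_i$,
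\begin{equation}\label{eq:coef}
\tfrac12\le\psi_i(\beta_j)\le2,\qquad|\psi_k(\beta_j)|\ge ch,\qquad|\psi_k(\beta_j)-\psi_k(\beta_l)|\ge ch .
\end{equation}
For all $j$ we have $|z_j-x_i|\le Ch|t_{ij}|$, which is $o(\tau)$ when $j\in J_i$.

Since $\delta\le h$, the set $U$ contains $\{\varrho\ge2\tau\}$. The inner boundary layer of width $t$ of a convex body has volume $O(t)$. Hence
\begin{equation}\label{eq:layer}
P\{\varrho<3\tau\}\le C\tau^{\gamma+1}\le C\rho_\partial+o(\nu),\qquad
p_0:=\min_{Q\in\mathcal Q}P(Q)\ge c\tau^\gamma/K .
\end{equation}
Note that $\|g\|_\infty\le p_0^{-1/2}\|g\|\le n^C\|g\|$ for $g\in\mathcal G$.

We use two Chernoff bounds. First, a sum of independent variables in $[0,b]$ with total mean $m_0$ exceeds $6m_0+bt$ with probability at most $2^{-t}$. Second, consider a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $b$. If the expected sum has spectrum in $[\lambda_-,\lambda_+]$, then the sum has spectrum in $[\lambda_-/2,2\lambda_+]$, except with probability at most $2q\,e^{-\lambda_-/(8b)}$~\cite[Theorem~1.1]{tropp}.

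\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Fix $i$, and write $D_j=D_{ij}$. Each batch defines two quadratic forms on $\mathcal G$,
\[
F_1(g)=\Bigl(\sum_{j\in J_i}D_jg(z_j)\Bigr)^2,\qquad F_2(g)=\sum_{j\in J_i}|D_j|\,g(z_j)^2 .
\]
By Cauchy--Schwarz, $F_1\le CF_2$. We show that the batch averages of both forms are comparable to $\|g\|^2$.

\paragraph{Part 1: The Population Forms.} Fix the companions and draw $x_i$ from $P$. For $j\in J_i$, the density of $z_j$ at $z\in U$ is $\psi_i(\beta_j)^{-d}p(x)$ for a point $x$ with $|x-z|=o(\tau)$. This is at most $Cp(z)$. Thus, for all companions in $\mathcal X$,
\begin{equation}\label{eq:popupper}
\Pr\nolimits_{x_i}(z_j\in Q)\le CP(Q)\quad(Q\in\mathcal Q),\qquad \E_{x_i}F_2(g)\le C\|g\|^2 .
\end{equation}

We next prove $\E F_1(g)\ge c\|g\|^2$ under $P^B$. Choose a ball $\mathbb B(x_0,2r_0)$ on which $p\ge c$. Choose finitely many fixed Lipschitz functions $\chi_q$, supported in balls $\mathbb B(w_q,r_0)$, with $\sum_q\chi_q^2=1$ on $\mathcal X$. Substitute $x_i=x$ and $x_k=x+v_k$ for $k\ne i$. Then
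\[
z_j=x+s_j(v),\qquad s_j(v)=\sum_{k\ne i}\psi_k(\beta_j)v_k .
\]
If $x\in\operatorname{supp}\chi_q$ and $v\in V_q:=\mathbb B(x_0-w_q,r_0)^{B-1}$, then $p(x+v_k)\ge c$ for all $k\ne i$. Therefore
\[
\E F_1(g)\ge c\sum_q\int_{V_q}\int_{\R^d}\Bigl|\chi_q(x)\varrho(x)^{\gamma/2}\sum_{j\in J_i}D_jg(x+s_j(v))\Bigr|^2dx\,dv .
\]
The inner integral may be taken over $\R^d$ because its integrand vanishes unless $x$ is within $ChT$ of $U$.

Put $g_q=\chi_q\varrho^{\gamma/2}g$. Whenever $x+s_j(v)\in U$, we have $\varrho(x)/\varrho(x+s_j(v))=1+o(1)$ and $\chi_q(x)-\chi_q(x+s_j(v))=o(1)$, uniformly. Replacing the expression inside the absolute value by $\sum_jD_jg_q(x+s_j(v))$ thus changes its $L^2(dx\,dv)$ norm by $o(1)\|g\|$. By Plancherel's theorem, the squared norm of the replacement is
\[
\int|\widehat{g_q}(\xi)|^2\sigma_q(\xi)\,d\xi,\qquad
\sigma_q(\xi)=\int_{V_q}|\Phi_\xi(v)|^2dv,\qquad
\Phi_\xi(v)=\sum_{j\in J_i}D_je^{\mathrm i\xi^\top s_j(v)} .
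\]
Since $\sum_q\int g_q^2\,dx\asymp\|g\|^2$, it suffices to show that $\sigma_q\ge c$.

Expand the square defining $\sigma_q$. By (C2) and (C3), a bounded number of weights have total absolute value at least $1/2$. The diagonal terms therefore contribute at least $c$. By~\eqref{eq:coef}, each other term is $D_jD_l$ times the Fourier transform of $\one_{V_q}$ at a frequency of norm at least $ch|\xi|$. As $\sum_j|D_j|\le C$, the Riemann--Lebesgue lemma gives a constant $R$ such that $\sigma_q(\xi)\ge c$ whenever $h|\xi|\ge R$.

If $h|\xi|\le R$, the exponential moment in (C2) bounds the entire function $\Phi_\xi$ by $C$ on the fixed tube $\{v\in\mathbb C^{d(B-1)}:|\operatorname{Im}v|<c/R\}$. Moreover, $|\Phi_\xi(0)|\ge1/2$. By Montel's theorem, the holomorphic functions on this tube with these two bounds form a compact family under locally uniform convergence. None of them vanishes identically on the real open set $V_q$. Hence $\int_{V_q}|\Phi|^2$ has a positive minimum over the family, and again $\sigma_q(\xi)\ge c$.

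\paragraph{Part 2: Spreading of the Coded Samples.} Take $B$ disjoint groups of $m=\lfloor n/B\rfloor$ training samples. For now, draw position $k$ of the batch uniformly from group $k$. We call these \emph{split batches}.

Fix $j\in J_i$ and add the terms $\psi_k(\beta_j)x_k$, $k\ne i$, one at a time. Let $\Lambda_l$ be the supremum, over all translates of a cell, of its mass under the empirical law of the first $l$ terms' sum. Thus $\Lambda_0=1$. Given the first $l-1$ companion groups, the mass of a fixed cell after step $l$ is a sum of $m$ independent variables in $[0,\Lambda_{l-1}/m]$. Its mean is at most $C(\delta/h)^d$, by~\eqref{eq:coef} and the boundedness of $p$.

Only $O(K)$ cells can be reached, and any translate of a cell is covered by $2^d$ cells. The scalar Chernoff bound therefore gives, outside a negligible event,
\[
\Lambda_l\le C(\delta/h)^d+C\Lambda_{l-1}\frac{\log^2n}{m}.
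\]
Iterate, and take a union bound over $j\in J_i$. For every value of $x_i$ and every cell $Q$, the proportion of companion tuples with $z_j\in Q$ is then at most
\[
\Lambda:=C(\delta/h)^d+C\Bigl(\frac{\log^2n}{n}\Bigr)^{B-1}.
\]
This event depends only on the companion groups. By~\eqref{eq:regime}, \eqref{eq:layer} and the definition of $\tau$,
\begin{equation}\label{eq:leverage}
\frac{\Lambda}{mp_0}\le C\,\frac{\nu\log^{2B}n}{\tau^\gamma}\le C\nu^{1/(2\gamma+1)}\log^{2B}n\le n^{-c}.
\end{equation}

\paragraph{Part 3: Replacing One Position at a Time.} Let $F$ be $F_1$ or $F_2$, represented as a matrix in an $L^2(P)$-orthonormal basis of $\mathcal G$. By Part~1, its mean under $P^B$ has spectrum in $[c,C]$. Replace the law of each position by the empirical law of its group, treating position $i$ last.

Given the groups already used, each new matrix is a sum of $m$ independent positive semidefinite matrices, and its expectation is the previous matrix. At a companion step, the summands have norm at most $C/m$ by~\eqref{eq:popupper}. At the last step, Part~2 bounds the companion average of $F(g)$ by
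\[
C\Lambda\sum_{Q\in\mathcal Q}g(Q)^2\le C\,\frac{\Lambda}{p_0}\,\|g\|^2 .
\]
The summands then have norm at most $Cn^{-c}$, by~\eqref{eq:leverage}. The dimension is $O(n^B)$, so each of the $B$ applications of the matrix Chernoff bound fails with negligible probability. The average of $F$ over split batches therefore has spectrum in $[c,C]$.

\paragraph{Part 4: All Batches.} The average over all batches is the average of the split-batch averages over the $n!$ permutations of the data. For each permutation, Part~3 fails with negligible probability. By Markov's inequality, outside a negligible event only a negligible fraction of the permutations fail. The matrix of a failing permutation is still positive semidefinite, with norm at most $C/p_0\le n^C$. Thus the full average has spectrum in $[c,C]$.

Restoring the indices $j\notin J_i$ changes $A_ig$ by a negligible multiple of $\|g\|$. Averaging over $i$ proves the theorem. The result for $F_2$ also gives
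\begin{equation}\label{eq:occ}
\Eh\sum_j|D_{ij}|\,g(z_j)^2\le C\|g\|^2\qquad\text{for all }g\in\mathcal G.
\end{equation}
Below, $\mathcal E$ denotes the event on which both the theorem and~\eqref{eq:occ} hold.
\end{proof}

\subsection{The Upper Bounds}

Inside $\Eh$, let $\eps_i$ denote the value of $\eps$ for the sample in position $i$. Three random quantities account for label noise, the boundary, and near-collisions:
\begin{align*}
Z(g)&=\Eh\,\eps_iA_ig,\qquad\qquad
b_n=\Eh\,(1+|\eps_i|)\sum_j|D_{ij}|\one\{z_j\notin U\},\\
\zeta(t)&=\frac1n\sum_u(1+|\eps_u|)\one\Bigl\{\min_{u'\ne u}|X_u-X_{u'}|\le t\Bigr\}
+\Eh\,(1+|\eps_i|)\sum_j|D_{ij}|\one\Bigl\{\min_u|z_j-X_u|\le t\Bigr\}.
\end{align*}
Let $\|Z\|_*$ be the norm of $Z$ as a functional on $\mathcal G$, and put $\zeta=\zeta(\sqrt d\,\delta)$.

\begin{lemma}\label{lem:errors}
We have $\E\|Z\|_*^2\le C\nu$ and $\E b_n\le C\tau^{\gamma+1}$. Up to a negligible term, $\E\zeta(t)\le Cnt^d$.
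\end{lemma}

\begin{proof}
The indices $j\notin J_i$ contribute negligibly to all three quantities.

For $Z$, permutation averaging and Minkowski's inequality reduce the claim to split batches, one position $i$, and one $j\in J_i$. The corresponding functional takes the value $Z_Q=\frac1m\sum_u\eps_uq_u(Q)$ at $\one_Q$. Here $u$ runs over group $i$, and $q_u(Q)$ is the proportion of companion tuples for which $z_j\in Q$ when $x_i=X_u$. Conditioning on the inputs gives $\E Z_Q^2\le(C/m)\,\E q_u(Q)^2$.

Now $\E q_u(Q)^2$ is the probability that two independently selected companion tuples both send $z_j$ to $Q$. By~\eqref{eq:popupper}, the first does so with probability at most $CP(Q)$. The two index tuples coincide with probability $m^{1-B}$. Otherwise the second contains a sample that is absent from the first. Integrating over that sample gives a factor $C(\delta/h)^d$, by~\eqref{eq:coef}. Therefore
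\[
\sum_{Q\in\mathcal Q}\frac{\E Z_Q^2}{P(Q)}\le\frac{CK}{m}\bigl(m^{1-B}+(\delta/h)^d\bigr)\le C\nu .
\]

If $\varrho(x_i)\ge3\tau$, then $z_j\in U$ for all $j\in J_i$. The bound on $b_n$ follows from~\eqref{eq:layer}.

The first sum in $\zeta(t)$ has mean $O(nt^d)$ because $p$ is bounded. For the second, condition on $(x_i,y_i)$. The training inputs outside the batch again contribute $O(nt^d)$. For an input $x_k$ in the batch, choose $l\notin\{i,k\}$. The coefficient of $x_l$ in $z_j-x_k$ has absolute value at least $ch$. Hence $|z_j-x_k|\le t$ has probability at most $C(t/h)^d\le Cnt^d$.
\end{proof}

For a function $f$, let $f_\delta$ take on each cell the value of $f$ at its lower corner. Put $a=h^s+\delta$. By~\eqref{eq:approx} and $\delta\le h$,
\begin{equation}\label{eq:round}
\|f^*_\delta-f^*\|_\infty\le Ca,\qquad|A_if^*_\delta-f^*(x_i)|\le Ca .
\end{equation}
All predictions lie in a fixed bounded interval, on which $|\partial_v\ell(v,Y)|\le|\eps|+C$.

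\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the objective below by the test error, construct a comparison function, and then localize.

\paragraph{Part 1: The Objective Controls the Test Error.} For $f\in\mathcal T_K$, put $g=(f-f^*_\delta)\one_U\in\mathcal G$. Then
\[
A_if-f^*(x_i)=A_ig+\bigl(A_if^*_\delta-f^*(x_i)\bigr)+A_i\bigl((f-f^*_\delta)\one_{U^c}\bigr).
\]
The last term is bounded, and its absolute value is at most $2M\sum_j|D_{ij}|\one\{z_j\notin U\}$. Theorem~\ref{thm:iso}, \eqref{eq:layer} and~\eqref{eq:round} give
\begin{equation}\label{eq:quad}
\begin{aligned}
\Eh\bigl(A_if-f^*(x_i)\bigr)^2&\ge c\|g\|^2-C(a^2+b_n+\one_{\mathcal E^c}),\\
\|f-f^*\|^2&\le C(\|g\|^2+a^2+\tau^{\gamma+1}).
\end{aligned}
\end{equation}
Let $Z_0=\Eh\,\eps_i(A_if^*_\delta-f^*(x_i))$, which has mean zero. Strong convexity of the loss gives
\[
\Laux(f)-\Lstd(f^*)\ge Z(g)+Z_0-Cb_n+c\,\Eh\bigl(A_if-f^*(x_i)\bigr)^2 .
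\]
Insert~\eqref{eq:quad}, and absorb $|Z(g)|\le\|Z\|_*\|g\|$ using Young's inequality. With $\mathcal L^\circ=(1-\mu)\Lmin+\mu\Lstd(f^*)$, we obtain, simultaneously for all $f\in\mathcal T_K$,
\begin{equation}\label{eq:key}
c\|f-f^*\|^2+(1-\mu)\bigl(\Lstd(f)-\Lmin\bigr)\le\Ltot(f)-\mathcal L^\circ+\xi_1 ,
\end{equation}
where
\[
\xi_1=C\bigl(\|Z\|_*^2+a^2+b_n+\tau^{\gamma+1}+\one_{\mathcal E^c}\bigr)-\mu Z_0 .
\]
By Lemma~\ref{lem:errors} and~\eqref{eq:layer}, $\E\xi_1\le C(a^2+\nu+\rho_\partial)$.

\paragraph{Part 2: A Comparison Function.} Take any $f\in\mathcal T_K$, possibly depending on the data. On each cell containing exactly one training input $X_u$, replace its value by the minimizer of $\ell(\cdot,Y_u)$ over $[-M,M]$. The resulting function has standard loss at most $\Lmin+C\zeta$, and its auxiliary loss changes by at most $C\zeta$. Hence
\begin{equation}\label{eq:spike}
\min_{\mathcal T_K}\Ltot\le(1-\mu)\Lmin+\mu\Laux(f)+C\zeta .
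\end{equation}
Taylor's theorem and~\eqref{eq:round} give $\Laux(f^*_\delta)\le\Lstd(f^*)+Z_0+Ca^2$. Thus
\[
\E\Bigl[\min_{\mathcal T_K}\Ltot-\mathcal L^\circ\Bigr]\le C(a^2+n/K).
\]
Together with~\eqref{eq:key}, this proves~\eqref{eq:global}.

\paragraph{Part 3: The Interior Bound.} Let $\fh$ be an exact minimizer. Define $\chi=(\chi^\circ)_\delta$, where
\[
\chi^\circ(x)=\exp\bigl(-(\log n)^2\,(4-\varrho(x)/\tau)_+\bigr).
\]
This weight lies in $(0,1]$, equals one on $\{\varrho\ge5\tau\}$, and is negligible off $U$. Since $hT\log^2n/\tau\to0$, we have $\chi(z_j)/\chi(x_i)=1+o(1)$ uniformly for $j\in J_i$.

Put $g_0=\fh-f^*_\delta$ and $g=\chi g_0\one_U$. Let $\Gamma$ be the union of the cells containing training inputs. For $0\le t\le1$, the function $\fh-t\chi g\one_{\Gamma^c}$ is, on each cell, a convex combination of $\fh$ and $f^*_\delta$. It belongs to $\mathcal T_K$ and has the same standard loss as $\fh$. Differentiating at $t=0$, and then restoring the cells in $\Gamma$, gives
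\begin{equation}\label{eq:variational}
\Eh\,\partial_v\ell(A_i\fh,y_i)\,A_i(\chi g)\le C\zeta .
\end{equation}
By the mean value theorem, $\partial_v\ell(A_i\fh,y_i)=\eps_i+\lambda(A_ig_0+O(a))$ for a batch-dependent $\lambda\in[c,C]$. Put $W=\sum_j|D_{ij}||g(z_j)|$. Up to negligible errors,
\[
A_i(\chi g)=\chi(x_i)\bigl(A_ig+o(1)W\bigr),\qquad
\chi(x_i)A_ig_0=A_ig+o(1)W .
\]
Since $|A_ig|\le W$, the left side of~\eqref{eq:variational} is at least
\[
Z(\chi g)+c\,\Eh(A_ig)^2-o(1)\,\Eh W^2-Ca\,\Eh W,
\]
up to a negligible error. On $\mathcal E$ we have $\Eh(A_ig)^2\ge c\|g\|^2$, and $\Eh W^2\le C\|g\|^2$ by~\eqref{eq:occ}. Also $|Z(\chi g)|\le\|Z\|_*\|g\|$. It follows that $\|g\|^2\le C(\|Z\|_*^2+a^2+\zeta)$ on $\mathcal E$. Off $\mathcal E$ we use $\|g\|\le2M$. Taking expectations and using~\eqref{eq:round} proves~\eqref{eq:interior}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
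Condition~\eqref{eq:regime} holds for small $\eta$. The first two terms of $\rho$ have the stated order. The others satisfy $K/n^B\le1/n$, $n/K\le1/n$ and $K^{-2/d}\le n^{-2s/d}$. If $\gamma>2s-1$, then $\rho_\partial=o(h^{2s})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The inequalities~\eqref{eq:quad} hold simultaneously for all $f$ and $f^*$. They remain valid when the factor $1+|\eps_i|$ is removed from $b_n$. Combine them with
\[
\Eh\bigl(A_if-f^*(x_i)\bigr)^2\le2\mathcal R(f)+\frac2n\sum_u\bigl(f(X_u)-f^*(X_u)\bigr)^2 . \qedhere
\]
\end{proof}

\subsection{The Exact Error}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\rho_*=h^6+\nu$. The assumptions give $\delta\le n^{-3/d}=o(h^3)$, $n/K=o(\nu)$ and $\rho_\partial=o(h^6)$. The upper bound follows from Theorem~\ref{thm:upper} with $s=3$. By Lemma~\ref{lem:errors} and~\eqref{eq:layer}, we also have $\E(b_n+\zeta)=o(\rho_*)$.

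\paragraph{Part 1: Reduction to the Gradient at the Target.} Let
\[
R_i=A_if^*_\delta-y_i=\eps_i+\bigl(A_if^*_\delta-f^*(x_i)\bigr),\qquad S(g)=\Eh\,R_iA_ig .
\]
The residual $R_i$ is bounded, and
\begin{equation}\label{eq:expand}
\Laux(f^*_\delta+g)=\Laux(f^*_\delta)+S(g)+\tfrac12\Eh(A_ig)^2 .
\end{equation}
Let $w\in\mathcal G$ represent $S$ on $\mathcal G$, so that $w=S(\one_Q)/P(Q)$ on each $Q\in\mathcal Q$. Applying~\eqref{eq:occ} to $\one_Q$ shows that $\|w\|_\infty\le C$ on $\mathcal E$.

On this event, $f^*_\delta-tw\in\mathcal T_K$ for a small constant $t>0$. By~\eqref{eq:expand} and Theorem~\ref{thm:iso}, its auxiliary loss is at most $\Laux(f^*_\delta)-t\|w\|^2/2$. Now~\eqref{eq:spike} and $\Lstd(\fh)\ge\Lmin$ imply
\[
\Laux(\fh)\le\Laux(f^*_\delta)-\tfrac t2\|w\|^2+C\zeta .
\]
On the other hand, with $g=(\fh-f^*_\delta)\one_U$, identity~\eqref{eq:expand} gives
\[
\Laux(\fh)\ge\Laux(f^*_\delta)-\|w\|\,\|g\|-Cb_n .
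\]
Hence $\|w\|^2\le C(\|g\|^2+b_n+\zeta)$ on $\mathcal E$. We always have $\|w\|\le n^C$ and $\|g\|\le\|\fh-f^*\|+C\delta$. Therefore
\begin{equation}\label{eq:reduce}
\E\|\fh-f^*\|^2\ge c\,\E\|w\|^2-o(\rho_*).
\end{equation}

\paragraph{Part 2: The Three Terms.} The variable $S(\one_Q)$ is a $U$-statistic of degree $B$. Its symmetric kernel $H(Q)$ is the average of $R_iA_i\one_Q$ over $i$ and over the orderings of $B$ samples. As a function of the set $Q$, it is a signed measure.

Two uniformly chosen $B$-subsets of $[n]$ share exactly $q$ elements with probability of order $n^{-q}$. Conditioning on the shared samples gives
\begin{equation}\label{eq:hoeffding}
\E\|w\|^2\asymp\sum_{q=0}^Bn^{-q}I_q,\qquad
I_q=\sum_{Q\in\mathcal Q}\frac{\E\bigl[\E[H(Q)\mid(X_u,Y_u)_{u\le q}]^2\bigr]}{P(Q)} .
\end{equation}
Every $I_q$ is nonnegative. We bound three of them from below.

\emph{The term $q=0$.} Take $g=\theta_\delta\one_U$, with $\theta$ from Lemma~\ref{lem:bias}. Then $\|g\|\le C$ and $\E|A_ig-\theta(x_i)|\to0$. Moreover, $A_if^*_\delta-f^*(x_i)$ is uniformly $O(h^3)$ and differs from $A_if^*-f^*(x_i)$ by $o(h^3)$. Lemma~\ref{lem:bias} yields
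\[
\E S(g)=-\frac1B\sum_i\kappa_i\|\theta\|^2+o(h^3).
\]
By Cauchy--Schwarz, $I_0\ge(\E S(g))^2/\|g\|^2\ge ch^6$.

\emph{The term $q=1$.} Define the signed measure $m_x(Q)=\frac1B\sum_i\E[A_i\one_Q\mid x_i=x]$. The conditional mean $\E[H(Q)\mid X_1,Y_1]$ equals $\eps_1m_{X_1}(Q)/B$ plus a function of $X_1$. Its second moment is therefore at least $c\,\E m_{X_1}(Q)^2$.

By (C2), $m_x$ has total mass one, and its total variation outside $\mathbb B(x,Ch)$ is at most $1/2$ for a suitable $C$. If $\varrho(x)\ge3\tau$, the $O((h/\delta)^d)$ cells meeting this ball belong to $\mathcal Q$. Cauchy--Schwarz then gives $\sum_Qm_x(Q)^2\ge c(\delta/h)^d$. Since $P(Q)\le C\delta^d$, we conclude that $I_1\ge ch^{-d}$.

\emph{The term $q=B$.} Choose $\sigma>0$ with $\Pr(\eps\ge\sigma)>0$. With probability at least $c$, all $B$ samples satisfy $\eps\ge\sigma$ and $\varrho(X)\ge3\tau$. On this event $H$ has total mass at least $\sigma-o(1)$. For a large constant $T_0$, the terms with $|t_{ij}|>T_0$ have total variation at most $\sigma/2$. By (C3), the remaining terms are supported on a bounded number of cells, all in $\mathcal Q$. Thus $\sum_QH(Q)^2\ge c$ on this event, and $I_B\ge cK$.

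Substituting into~\eqref{eq:hoeffding} gives $\E\|w\|^2\ge c\rho_*$. The lower bound follows from~\eqref{eq:reduce}.
\end{proof}

\subsection{The Capacity Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We treat the two sides of the threshold separately.

\paragraph{Part 1: Below the Threshold.} Choose $K=(Ln^B)^{d/(d+1)}$, so that
\[
L\delta=K/n^B=(L^d/n^B)^{1/(d+1)} .
\]
Then~\eqref{eq:regime} holds with $\eta/(d+1)$ in place of $\eta$. The function $\fh_\delta\in\mathcal T_K$ is uniformly within $\sqrt d\,L\delta$ of $\fh$. Their objectives therefore differ by $O(L\delta)$ in expectation. Applying~\eqref{eq:key} to $\fh_\delta$ gives
\begin{equation}\label{eq:lipkey}
\E\|\fh-f^*\|^2\le C\,\E\bigl[\Ltot(\fh)-\mathcal L^\circ\bigr]+C'\Bigl(h^{2s}+\frac1{nh^d}+\rho_\partial+L\delta\Bigr)
\end{equation}
for suitable constants $C,C'$.

To construct a comparison function, take $f_1=f^*$ if $s\ge1$. If $s<1$, let $f_1$ be a mollification of $f^*$ at scale $h$ with a nonnegative kernel. In both cases $|f_1|\le M$ and $\|f_1-f^*\|_\infty\le Ch^s$, and the Lipschitz constant of $f_1$ is $O(1/h)=o(L)$.

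Put $t=4M/L$. For each $X_u$ with no other training input within distance $2t$, replace $f_1$ on $\mathbb B(X_u,t)$ by
\[
f_1(x)+\bigl(1-|x-X_u|/t\bigr)\bigl(v_u-f_1(x)\bigr),\qquad v_u=\operatorname*{argmin}_{|v|\le M}\ell(v,Y_u).
\]
These balls are disjoint, and the resulting function $f_2$ belongs to $\mathcal F_L$. The argument for~\eqref{eq:spike} applies with $\zeta(2t)$ in place of $\zeta$. Taylor's theorem and Lemma~\ref{lem:errors} then give
\[
\E\bigl[\Ltot(f_2)-\mathcal L^\circ\bigr]\le C(h^{2s}+n/L^d).
\]
Combining this with~\eqref{eq:lipkey} proves the bound for $\mathcal F_L$. For a subclass, construct $f_2$ with $n^{2/d}$ in place of $L$ and approximate it within $1/n$. This changes its expected objective by $O(1/n)$.

\paragraph{Part 2: Above the Threshold.} Let $\mathcal Z$ consist of the training inputs and the coded samples $z_j$, $j\in\bigcup_iJ_i$, of all batches. Then $|\mathcal Z|\le CTn^B$. If two functions bounded by $M$ agree on $\mathcal Z$, their objectives differ by a negligible multiple of $1+\frac1n\sum_u|\eps_u|$.

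Let $f$ be a minimizer over $\mathcal F$. For $\mathcal T_K$, define $\fh=f$ on the cells meeting $\mathcal Z$, and $\fh=f_0$ elsewhere. Those cells have total probability at most $C|\mathcal Z|/K$.

For $\mathcal F_L$, define
\[
f_+(x)=\inf_{z\in\mathcal Z}\{f(z)+L|x-z|\},\qquad
f_-(x)=\sup_{z\in\mathcal Z}\{f(z)-L|x-z|\},
\]
and put $\fh=\max\{f_-,\min\{f_0,f_+\}\}$. We have $f_-\le f\le f_+$, with equality on $\mathcal Z$. Hence $\fh$ is $L$-Lipschitz, lies between $f$ and $f_0$, and equals $f$ on $\mathcal Z$. It equals $f_0$ at distance at least $2M/L$ from $\mathcal Z$. The remaining set has probability at most $C|\mathcal Z|/L^d$, which proves (b).

The comparisons stated after the theorem follow by changing $\mathcal Z$. For ordinary training and gradient penalties, take arbitrarily small balls around the training inputs. For Mixup, take the segments joining pairs of inputs. The objective is then unchanged, and the exceptional sets have probability $O(nL^{-d})$ and $O(n^2L^{1-d})$, respectively.
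\end{proof}

\begin{thebibliography}{99}\small
\bibitem{dres} P.~Moradi, T.~Jahani-Nezhad, H.~Akbarinodehi and M.~A.~Maddah-Ali. DReS: Dual reconstruction smoothing for functional regularization. arXiv:2510.00253.
\bibitem{mucke} N.~M\"ucke and I.~Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.
\bibitem{kohler} M.~Kohler and A.~Krzy\.zak. Over-parametrized deep neural networks do not generalize well. arXiv:1912.03925.
\bibitem{lin} S.-B.~Lin, Y.~Wang and D.-X.~Zhou. Generalization performance of empirical risk minimization on over-parameterized deep ReLU nets. arXiv:2111.14039.
\bibitem{yang} Y.~Yang and D.-X.~Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. arXiv:2306.08321.
\bibitem{drucker} H.~Drucker and Y.~LeCun. Improving generalization performance using double backpropagation. \emph{IEEE Trans. Neural Networks}, 1992.
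\bibitem{mixup} H.~Zhang, M.~Ciss\'e, Y.~N.~Dauphin and D.~Lopez-Paz. mixup: Beyond empirical risk minimization. \emph{ICLR}, 2018.
\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M.~Kalan, M.~Soltanolkotabi and A.~S.~Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. \emph{AISTATS}, 2019.
\bibitem{stone} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 1982.
\bibitem{gcc1} P.~Moradi, B.~Tahmasebi and M.~A.~Maddah-Ali. Learning-theoretic foundation for general coded computing: The straggler setting. arXiv:2608.28910.
\bibitem{gcc2} P.~Moradi, H.~Akbarinodehi and M.~A.~Maddah-Ali. Learning-theoretic foundation for general coded computing: The adversarial setting. arXiv:2610.27440.
\bibitem{belkin} M.~Belkin, A.~Rakhlin and A.~B.~Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019.
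\bibitem{chhor} J.~Chhor, S.~Sigalla and A.~B.~Tsybakov. Benign overfitting and adaptive nonparametric regression. \emph{Probab. Theory Related Fields}, 2024.
\bibitem{imaizumi} M.~Imaizumi. Sup-norm convergence of deep neural network estimators for nonparametric regression by adversarial training. arXiv:2307.04042.
\bibitem{supnorm} Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
\bibitem{chid} M.~Chidambaram, X.~Wang, Y.~Hu, C.~Wu and R.~Ge. Towards understanding the data dependency of Mixup-style training. arXiv:2110.07647.
\bibitem{holm} L.~Holmstr\"om and P.~Koistinen. Using additive noise in back-propagation training. \emph{IEEE Trans. Neural Networks}, 1992.
\bibitem{ding} L.~Ding, T.~Hu, J.~Jiang, D.~Li, W.~Wang and Y.~Yao. Random smoothing regularization in kernel gradient descent learning. arXiv:2305.03531.
\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
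\bibitem{cdl} A.~Cohen, M.~A.~Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 2013.
\bibitem{hoef48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 1948.
\bibitem{hoef63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 1934.
\end{thebibliography}

\end{document}
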